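\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Badj}{B_{\rm adj}}
\newcommand{\Bmax}{B_{\max}}
\newcommand{\CP}{C_{\rm PBF}}

\title{Exact Testable Regions for Rare Covariance Changes\\
and the Price of Testing in Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The maximum pairwise Bayes factor detects a difference between two
high-dimensional covariance matrices as soon as one $2\times2$ block differs
enough. We ask which changes in a block guarantee that some test can detect
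them, when the rest of the matrix is arbitrary and unknown. For rare signals and
well-conditioned blocks of any fixed size, we find the exact threshold. It is a
minimum over the factor-analytic decompositions of the block, and it is attained
by a Bayes factor computed after regressing each variable on randomly chosen
others. In particular, a change of size $\delta$ in a correlation $\rho$, with
variances unchanged, has the threshold
$\delta^2=4(1-|\rho|)^2(n_1^{-1}+n_2^{-1})\log p$. At its best calibration, the
maximum pairwise Bayes factor needs $(1+|\rho|)^2/(1+\rho^2)\le2$ times the
optimal sample size. For the entrywise maximum-type test this factor is
$(1+\rho^2)/(1-|\rho|)^2$, which is unbounded. If signals need not be rare, no
test improves on the pairwise Bayes factor for such changes by more than a factor
of $27/25$.
\end{abstract}

Key words: Bayes factor consistency; high-dimensional covariance matrix; rare
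signals; sharp detection threshold.

\section{Introduction}\label{sec:intro}

Let two independent samples be drawn from the normal models
\begin{equation}\label{model}
X_1,\ldots,X_{n_1}\overset{i.i.d.}{\sim}N_p(0,\Sigma_1),\qquad
Y_1,\ldots,Y_{n_2}\overset{i.i.d.}{\sim}N_p(0,\Sigma_2),
\end{equation}
where $\Sigma_1$ and $\Sigma_2$ are positive definite and $p$ may be much larger
than the sample sizes. We test $H_0:\Sigma_1=\Sigma_2$ against alternatives with
rare signals, meaning that $\Sigma_2-\Sigma_1$ has few nonzero entries.

Lee, You and Lin (2021) approached this problem through the maximum pairwise
Bayes factor (mxPBF) of Lee, Lin and Dunson (2021). They regress one variable on
another, compare the two populations' regressions by a Bayes factor, and maximize
over pairs. Their conditions for consistency under the alternative, (A3) and
(A3$^\star$), involve a single $2\times2$ block of each matrix and say nothing
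about the other entries. They show that these conditions have the optimal rate.
This raises two questions. What is the weakest condition on a block that
guarantees detection, whatever the rest of the matrix is? And how much is lost by
a test that looks at only two variables at a time?

Existing results do not answer them. Cai, Liu and Xia (2013) proved rate
optimality of the largest standardized difference of sample covariances. Chang et
al.\ (2017) calibrated that statistic under general dependence, and Cai and Zhang
(2016) gave an analogue for correlations. Chen, Guo and Qiu (2019) found the
detection boundary of a two-sample thresholding test under a mixing condition,
with a minimax lower bound that matches in rate. Chen, Qiu and Zhang (2023)
obtained sharp minimax constants, over a range of sparsity levels, for the
one-sample problem with a diagonal null. These are the closest results that we
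know. None determines how the optimal threshold depends on the baseline
covariance of the variables that change.

For mean vectors, it is known that correlation can help. Hall and Jin (2010) and
Cai, Liu and Xia (2014) exploit it through a known or estimable precision matrix,
and Kotekal and Gao (2021) give minimax rates under equicorrelation. Shu and Zhu
(2026) apply a common linear transformation before an $L_2$-type covariance test,
with a transformation that is fixed or estimable in operator norm. In our setting
the precision matrix has no structure and cannot be estimated.

This paper makes three contributions. First, we define an index $\cJ$ of a block
and its change, and show that $\cJ=\log p$ is the exact threshold for rare
signals. Above it, a polynomial-time Bayes factor is consistent for every
completion of the block (Theorem \ref{thm:upper}). Below it, there are
completions against which no test has power (Theorem \ref{thm:lower}). Second, we
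obtain closed forms for pairs (Corollary \ref{cor:pair}). Third, we find the
critical calibration and the efficiency of the mxPBF (Theorems \ref{thm:pbf} and
\ref{thm:dense}). For a rare change in a nonzero correlation, the new test has a
strictly smaller threshold than the mxPBF and the maximum-type covariance and
correlation tests.

Several ingredients are borrowed. We use fractional Bayes factors (O'Hagan,
1995), nodewise lasso regression (Meinshausen and B\"uhlmann, 2006) and
adjustment by control variables (Gagnon-Bartsch and Speed, 2012). The idea that
conditioning on random coordinates removes most correlations comes from
correlation rounding (Barak, Raghavendra and Steurer, 2011). We need a bound on
degrees rather than averages, and obtain it by the exchange argument in the
sampling lemma of G\"artner and Welzl (2001). The lower bounds use a truncated
second moment, as in Butucea and Ingster (2013). The maximum over subsets in
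$\cJ$ parallels the threshold for small subgraphs of a random graph (Bollob\'as,
1981).

Section \ref{sec:test} presents the test and its testable region, and Section
\ref{sec:pair} treats pairs. Section \ref{sec:num} evaluates the constants, and
Section \ref{sec:disc} discusses limitations. All proofs are in the supplementary
material.

\section{Two-sample covariance test for rare signals}\label{sec:test}

\subsection{Notation}

Write $\Sigma_g=(\sigma_{g,ij})$, $\Delta=\Sigma_2-\Sigma_1$, $n=n_1+n_2$,
$\kappa_g=n_g/n$, $m=n_1n_2/n$ and $L=\log p$. Variable $i$ is \emph{changed} if
row $i$ of $\Delta$ is nonzero. For an index set $U$, $D_U$ is the corresponding
principal submatrix of $D$. We write $D\preceq D'$ if $D'-D$ is positive
semidefinite, and $\|\cdot\|_F$ for the Frobenius norm. The block size $k\ge2$ is
fixed. Throughout, we assume
\begin{itemize}
\item[(C)] $p\to\infty$, $n_1\asymp n_2$ and $\log p=o(n)$.
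\end{itemize}
All matrices may depend on $n$, so the limits below are uniform over the stated
classes.

A class $\cH$ of alternatives is \emph{testable} if some test has type I error
tending to zero uniformly over all nulls, and power tending to one uniformly over
$\cH$. It is \emph{undetectable} if there is a null $\Sigma_1=\Sigma_2=\Sigma_0$
such that
\[
\sup_\phi\Big\{\inf_{(\Sigma_1,\Sigma_2)\in\cH}\bbE_{\Sigma_1,\Sigma_2}\phi
-\bbE_{\Sigma_0,\Sigma_0}\phi\Big\}\longrightarrow0,
\]
where the supremum is over all tests.

\subsection{Maximum adjusted Bayes factor}\label{subsec:def}

Let $s\ge1$ be an upper bound on the number of changed variables. Set
\[
n_0=\lceil(nL)^{1/2}\rceil,\qquad q=(sL)^{-1},\qquad M=\lceil sL^3\rceil .
\]
Let $T$ be the largest integer with $T^{2T+2}\le\min\{L,(n/L)^{1/8}\}$, and put
$\lambda_t=T^{-t}$. Under (C), $T\to\infty$ and $n_0=o(n)$. The statistic is
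built in three steps.

\emph{Adjustment.} Form a set $V$ of control variables by including each index
independently with probability $q$. Reserve $X_1,\ldots,X_{n_0}$ as a pilot
sample. Let $\hat\sigma_i^2$ be the pilot second moment of variable $i$, and let
$v_i\in\bbR^{n_0}$ be its pilot column scaled to unit length. For $i\notin V$ and
$t\ge1$, let $\beta_i^t$ minimize
\begin{equation}\label{lasso}
\frac12\Big\|v_i-\sum_{l\in V}\beta_lv_l\Big\|_2^2+\lambda_t\|\beta\|_1 ,
\end{equation}
taking the minimizer of least Euclidean norm, and let $r_i^t$ be the residual.
For an observation $x\in\bbR^p$, define the adjusted variable
\[
z_i^t(x)=x_i-\hat\sigma_i\sum_{l\in V}\beta^t_{il}\,x_l/\hat\sigma_l .
\]

\emph{Neighbors.} For each $i\notin V$, list the $M$ indices
$j\notin V\cup\{i\}$ with the largest $|\langle r_i^t,v_j\rangle|$, or all of
them if there are fewer. Let $G_t$ be the graph that joins two indices when each
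is on the other's list. Its degrees are at most $M$. Write $c_t(U)$ for the
number of connected components of the subgraph induced on $U$.

\emph{Bayes factors.} Let $W_1$ and $W_2$ be independent $d\times d$ Wishart
matrices with $\nu_1$ and $\nu_2$ degrees of freedom, and let $\nu=\nu_1+\nu_2$.
Under Jeffreys priors, the fractional Bayes factor for unequal against equal
scale matrices, with fraction $1/L$, is
\begin{equation}\label{fbf}
B(W_1,W_2)=\frac{{\rm B}_d(\nu_1/2,\nu_2/2)}{{\rm B}_d(\nu_1/(2L),\nu_2/(2L))}
\left\{\frac{\det(W_1+W_2)^{\nu/2}}{\det(W_1)^{\nu_1/2}\det(W_2)^{\nu_2/2}}
\right\}^{1-1/L},
\end{equation}
where ${\rm B}_d$ is the multivariate beta function. For $U$ disjoint from $V$,
let $B_t(U)$ be \eqref{fbf} for the scatter matrices of $(z_i^t)_{i\in U}$ in the
two samples, with the pilot excluded. Thus $d=|U|$, $\nu_1=n_1-n_0$ and
$\nu_2=n_2$. The \emph{maximum adjusted Bayes factor} is
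\begin{equation}\label{badj}
\Badj=\max_{1\le t\le T}\ \max_{U\cap V=\emptyset,\ 1\le|U|\le k}\
\frac{B_t(U)}{L^2\,p^{c_t(U)}M^{|U|-c_t(U)}} .
\end{equation}
We reject $H_0$ when $\Badj$ exceeds a fixed positive threshold.

The reciprocal of the denominator in \eqref{badj} acts as prior odds. It charges
a factor $p$ for each group of variables that remain linked after adjustment. The
computation requires at most $pT$ lasso fits and $O(Tp^k)$ determinants of order
at most $k$.

\subsection{Bayes factor consistency and the testable region}

For a positive definite $D$ and a symmetric $\Theta$ of the same size, define
\[
\cI(D,\Theta)=\frac m4\tr\{(D^{-1}\Theta)^2\}.
\]
For small $\Theta$, this is the leading term of the Kullback--Leibler divergence
from samples with covariances $D$ and $D+\Theta$ to the nearest null.

Now let $\Psi$ be a positive definite $k\times k$ block and $\Theta$ its change.
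For a partition $\pi$ of the $k$ indices, let $\mathcal D(\Psi,\pi)$ be the set
of positive definite $D\preceq\Psi$ that are block diagonal along $\pi$. If $U$
is a nonempty union of cells of $\pi$, let $|U|_\pi$ be the number of those
cells. For $0\le a<1$, define
\begin{equation}\label{index}
\cJ_a(\Psi,\Theta)=\min_\pi\ \inf_{D\in\mathcal D(\Psi,\pi)}\ \max_U\
\frac{\cI(D_U,\Theta_U)}{(1-a)|U|_\pi+a|U|},\qquad \cJ=\cJ_0,
\end{equation}
where $U$ ranges over such unions.

\begin{theorem}\label{thm:upper}
Assume model \eqref{model} and condition (C).
\begin{itemize}
\item[(i)] For all large $n$, every $s\ge1$ and every null covariance matrix,
$\bbE\Badj\le k^{k+2}/\log p$.
\item[(ii)] Fix $a\in[0,1)$ and $c_0,\epsilon>0$, and let $s\le p^{a+o(1)}$.
Suppose that at most $s$ variables are changed. Suppose also that, for some set
$A$ of $k$ indices, the correlation matrix of $\Sigma_{1,A}$ has eigenvalues at
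least $c_0$ and
\[
\cJ_a(\Sigma_{1,A},\Delta_A)\ge(1+\epsilon)\log p .
\]
Then $\bbP(\Badj\ge p^{\epsilon/2})\to1$.
\end{itemize}
\end{theorem}

The theorem places no condition on $\Sigma_1$ outside the block. In particular,
it needs no mixing, factor model, sparse inverse or restricted eigenvalue
condition.

Both the randomization and the input $s$ can be removed. Average $\Badj$ over the
law of $V$, and then over $s\in\{1,2,4,\ldots,2^{\lceil\log_2p\rceil}\}$. This
preserves (i), and by Markov's inequality it loses only a factor $O(\log p)$ in
the lower bound of (ii).

When $s=p^{o(1)}$ we may take $a=0$. The next theorem shows that the resulting
condition cannot be weakened at any block, in any direction of change.

\begin{theorem}\label{thm:lower}
Assume (C), and let $\Psi$ and $\Theta\ne0$ satisfy
$\cJ(\Psi,\Theta)\le(1-\epsilon)\log p$ for a fixed $\epsilon>0$. Consider the
alternatives for which, for some set $A$ of $k$ indices, $\Sigma_{1,A}=\Psi$,
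$\Delta_A=\Theta$ and $\Delta$ vanishes outside $A\times A$. This class is
undetectable.
\end{theorem}

The index reflects two ways in which variables can be correlated. Their
correlation may be private to them. They can then be recognized as a group, and
there are only about $p$ such groups to search. Alternatively, it may come from
factors shared with many other variables. The search is then larger, but the
factors can be regressed out, which reduces the noise and leaves a rare change
intact. In \eqref{index}, $\pi$ lists the private groups and $\Psi-D$ is the
shared part. The two theorems show that no dependence structure is harder than a
combination of these two.

\section{Comparison with pairwise tests}\label{sec:pair}

\subsection{Testable region for a pair}

Fix $\rho\in(-1,1)$ and $C>0$. Let $\cH(\rho,C,s)$ consist of the alternatives
with at most $s$ changed variables in which some pair $i\ne j$ has correlation
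$\rho$ under $\Sigma_1$ and satisfies
\[
\frac{\Delta_{ij}^2}{\sigma_{1,ii}\sigma_{1,jj}}\ge
C\Big(\frac1{n_1}+\frac1{n_2}\Big)\log p .
\]
Let $\cH^\circ(\rho,C,s)$ be the subclass in which this pair also has
$\Delta_{ii}=\Delta_{jj}=0$. We call $C_*$ the \emph{critical constant} if the
class is testable for $C>C_*$ and undetectable for $C<C_*$.

\begin{corollary}\label{cor:pair}
Assume (C) and $s\ge2$.
\begin{itemize}
\item[(i)] If $s\le p^{a+o(1)}$ for some $a\in[0,1)$ with
$a\le(1-|\rho|)^2/(1+|\rho|)^2$, the critical constant of $\cH^\circ(\rho,C,s)$
is $4(1-|\rho|)^2$.
\item[(ii)] If $s=p^{o(1)}$, the critical constant of $\cH(\rho,C,s)$ is
$\max\{4(1-|\rho|)^2,\,2(1+\rho^2)\}$.
\end{itemize}
Both are attained by $\Badj$ with $k=2$, without knowledge of $\rho$.
\end{corollary}

Cai, Liu and Xia (2013) measure $\Delta_{ij}$ in units of
$(\sigma_{ii}\sigma_{jj}+\sigma_{ij}^2)^{1/2}$, the standard deviation of the
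product of the two variables. Part (i) says that, when the variances do not
change, the right unit is $(\sigma_{ii}\sigma_{jj})^{1/2}-|\sigma_{ij}|$. In
their units, the constant in (ii) falls from $4$ at $\rho=0$ to $2$ at
$|\rho|=2-\sqrt3$, and equals $2$ from there on.

\subsection{Efficiency of the maximum pairwise Bayes factor}

Let $\hat\tau_{1,ij}$, $\hat\tau_{2,ij}$ and $\hat\tau_{ij}$ be the mean squared
residuals from regressing variable $i$ on variable $j$ in the first, second and
pooled samples. The mxPBF of Lee, You and Lin (2021) is
$\Bmax=\max_{i\ne j}B_{ij}$, where
\[
B_{ij}=\Big(\frac\gamma{1+\gamma}\Big)^{1/2}
\frac{(b_1b_2/b_0)^{a_0}}{\Gamma(a_0)}\,
\frac{(b_0+n\hat\tau_{ij}/2)^{n/2+a_0}}{\Gamma(n/2+a_0)}
\prod_{g=1}^2\frac{\Gamma(n_g/2+a_0)}{(b_g+n_g\hat\tau_{g,ij}/2)^{n_g/2+a_0}}
\]
and $\gamma=(n\vee p)^{-\alpha}$. We take $\alpha,a_0,b_0,b_1,b_2$ to be fixed
positive constants. To treat all calibrations at once, put
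\[
h_n=\frac\alpha2\log(n\vee p)+\frac12\log n,\qquad
R_n=\frac{\log\Bmax+h_n}{\log p}.
\]
Since $B_{ij}$ is not scale invariant, we work with \emph{regular} matrices:
those with variances in $[c_0,c_0^{-1}]$ and squared correlations at most
$1-c_0$, for some fixed $c_0>0$.

We also consider the statistics of Cai, Liu and Xia (2013) and Cai and Zhang
(2016), in their normal-theory forms with known means:
\[
M_{\rm cov}=\max_{i\le j}\frac{(\hat\sigma_{2,ij}-\hat\sigma_{1,ij})^2}
{\sum_g(\hat\sigma_{g,ii}\hat\sigma_{g,jj}+\hat\sigma_{g,ij}^2)/n_g},\qquad
M_{\rm cor}=\max_{i<j}\frac{(\hat\rho_{2,ij}-\hat\rho_{1,ij})^2}
{\sum_g(1-\hat\rho_{g,ij}^2)^2/n_g}.
\]
Here $\hat\sigma_{g,ij}$ and $\hat\rho_{g,ij}$ are uncentered sample covariances
and correlations. A statistic is \emph{blind} to an alternative if its laws under
that alternative and under some null are $o(1)$ apart in total variation.

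\begin{theorem}\label{thm:pbf}
Assume (C), let $\Sigma_1$ and $\Sigma_2$ be regular, and put
$\CP(\rho)=4(1-\rho^2)^2/(1+\rho^2)$.
\begin{itemize}
\item[(i)] Under $H_0$, $R_n\le2+o_p(1)$. If $\Sigma_1=\Sigma_2=I_p$, then
$R_n=2+o_p(1)$.
\item[(ii)] If some variable is unchanged and some pair $A$ has
$\cJ(\Sigma_{1,A},\Delta_A)\ge(4+\epsilon)\log p$ for a fixed $\epsilon>0$, then
$R_n\ge2+\epsilon/2-o_p(1)$.
\item[(iii)] On $\cH^\circ(\rho,C,p)$, $R_n\ge2C/\CP(\rho)-o_p(1)$.
\item[(iv)] There is a regular alternative in $\cH^\circ(\rho,C,2)$ to which
$\Bmax$ is blind if $C<\CP(\rho)$, $M_{\rm cor}$ is blind if $C<4(1-\rho^2)^2$,
and $M_{\rm cov}$ is blind if $C<4(1+\rho^2)$.
\end{itemize}
\end{theorem}

By (i), the critical calibration is $h_n\sim2\log p$. Hence $\alpha>4$ gives
consistency under every regular null, whereas Lee, You and Lin (2021) require
$\alpha>12$. On the other hand, if $p\ge n$ and $\alpha<3$, the mxPBF diverges
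under the null $I_p$. This covers the value $\alpha=2.01$ used in their
simulations.

At the critical calibration, (ii) shows that the mxPBF needs at most four times
the optimal sample size for any rare change in a pair. For a change in
correlation alone, (iii) and (iv) give the exact factor
\[
\frac{\CP(\rho)}{4(1-|\rho|)^2}=\frac{(1+|\rho|)^2}{1+\rho^2}\in[1,2).
\]
The factors for $M_{\rm cor}$ and $M_{\rm cov}$ are at least $(1+|\rho|)^2$ and
$(1+\rho^2)/(1-|\rho|)^2$. Both are strictly larger when $\rho\ne0$.

The gain from adjustment depends on signals being rare. Without that assumption,
the mxPBF is nearly optimal.

\begin{theorem}\label{thm:dense}
Assume (C). The regular members of $\cH^\circ(\rho,C,p)$ form an undetectable
class, with a regular null, whenever
\[
C<\underline C(\rho):=\frac{4(1-|\rho|)^2(1+3|\rho|)}{1+|\rho|}.
\]
Moreover, $\CP(\rho)\le\frac{27}{25}\,\underline C(\rho)$ for every $\rho$.
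\end{theorem}

Since $\underline C(\rho)>4(1-|\rho|)^2$ for $\rho\ne0$, some restriction on $s$
is necessary in Corollary \ref{cor:pair}(i).

\section{Numerical results}\label{sec:num}

Table \ref{tab} evaluates the constants above. They are limiting values, not
simulation results, and each is proportional to the required sample size. At
$|\rho|=0.5$, the mxPBF needs $1.8$ times the optimal sample size and
$M_{\rm cov}$ needs at least $5$ times. At $|\rho|=0.8$, the factors are $1.98$
and $41$.

\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\hline
$|\rho|$ & 0 & 0.3 & 0.5 & 0.8 & 0.9\\
\hline
Optimal for rare signals, attained by $\Badj$ & 4 & 1.96 & 1.00 & 0.160 & 0.040\\
Lower bound for unrestricted signals & 4 & 2.86 & 1.67 & 0.302 & 0.078\\
mxPBF, exact & 4 & 3.04 & 1.80 & 0.316 & 0.080\\
$M_{\rm cor}$ is blind below & 4 & 3.31 & 2.25 & 0.518 & 0.144\\
$M_{\rm cov}$ is blind below & 4 & 4.36 & 5.00 & 6.560 & 7.240\\
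\hline
\end{tabular}
\caption{Thresholds for $C$ in the class $\cH^\circ(\rho,C,s)$.}\label{tab}
\end{table}

\section{Discussion}\label{sec:disc}

We have determined which rare changes in a block can be detected regardless of
the other covariances, and how far pairwise comparison falls short of that limit.
The results are first-order and rely on normality. The tuning sequences were
chosen for the proof, and $T$ grows very slowly, so a practical version would
need its own calibration. Theorem \ref{thm:lower} concerns the worst completion
of a block, and particular completions may be easier.

Two problems remain open. For a general block and $s=p^a$ with $a>0$, our
sufficient condition uses $\cJ_a$ and our necessary condition uses $\cJ_0$, and
these may differ. With no restriction on $s$, we locate the optimal constant for
a change in correlation only between $\underline C(\rho)$ and $\CP(\rho)$.

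\appendix
\section*{Supplementary Material}

\section{Proofs}

We use two elementary facts. First,
\begin{equation}\label{mono}
0\prec D\preceq D'\quad\Longrightarrow\quad\cI(D,\Theta)\ge\cI(D',\Theta).
\end{equation}
To see this, replace the two factors $D^{-1}$ by $D'^{-1}$ one at a time, noting
that $\Theta D^{-1}\Theta$ and $\Theta D'^{-1}\Theta$ are positive semidefinite.
Second, for $n'\gg L$ normal vectors with bounded variances, the largest
entrywise error of the sample covariance matrix is $O_p\{(L/n')^{1/2}\}$. This
follows from Bernstein's inequality and a union bound.

\subsection{Proof of Theorem \ref{thm:upper}}

In the next two lemmas, $d$ is fixed, $\nu_g/n_g\to1$, and $W_1,W_2$ are
independent Wishart matrices with $\nu_g$ degrees of freedom and positive
definite scale matrices $D_g$. The log likelihood ratio statistic is
\[
\ell=\frac\nu2\log\det\frac{W_1+W_2}\nu
-\sum_{g=1}^2\frac{\nu_g}2\log\det\frac{W_g}{\nu_g}\ \ge0 .
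\]

\begin{lemma}\label{lem:null}
We have $\log B(W_1,W_2)=(1-1/L)\ell+O(\log L)$, with a nonrandom remainder. If
$D_1=D_2$, then $\bbE B(W_1,W_2)=1$ for all large $n$, and
$\bbP(\ell>xL)\le p^{-x+o(1)}$ for fixed $x>0$.
\end{lemma}

\begin{proof}
By Stirling's formula, as $x_1,x_2\to\infty$,
\[
\log{\rm B}_d(x_1,x_2)=d\sum_gx_g\log\frac{x_g}{x_1+x_2}
-\frac{d(d+1)}4\log\frac{x_1x_2}{x_1+x_2}+O(1).
\]
Substitution in \eqref{fbf} gives
$\log B=(1-1/L)\ell-\frac14d(d+1)\log L+O(1)$. If $D_1=D_2$, the matrix beta
distribution (Muirhead, 1982, Theorem 3.3.1) gives
\[
\bbE\prod_g\Big\{\frac{\det W_g}{\det(W_1+W_2)}\Big\}^{y_g}
=\frac{{\rm B}_d(\nu_1/2+y_1,\nu_2/2+y_2)}{{\rm B}_d(\nu_1/2,\nu_2/2)}
\]
whenever $\nu_g/2+y_g>(d-1)/2$. We may take $y_g=-(1-1/L)\nu_g/2$, because
$\nu_g/L\to\infty$. This yields $\bbE B=1$, and Markov's inequality gives the
tail bound.
\end{proof}

\begin{lemma}\label{lem:power}
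If $\cI(D_1,D_2-D_1)/L\to x\in[0,\infty]$, then $\ell/L\to x$ in probability.
\end{lemma}

\begin{proof}
Let $u_1,\ldots,u_d$ be the ordered log eigenvalues of $D_1^{-1}D_2$, and let
$\hat u_1,\ldots,\hat u_d$ be those of $(W_1/\nu_1)^{-1}(W_2/\nu_2)$. The matrix
$D_g^{-1/2}(W_g/\nu_g)D_g^{-1/2}$ has a law free of $D_g$ and equals
$I_d+O_p(n^{-1/2})$. The min--max principle therefore gives
$\hat u_j=u_j+O_p(n^{-1/2})$. Moreover,
\[
\cI(D_1,D_2-D_1)=\frac m4\sum_j(e^{u_j}-1)^2,\qquad
\ell=\sum_j\psi(\hat u_j),
\]
where $\psi(u)=\frac\nu2\log\{(\nu_1+\nu_2e^u)/\nu\}-\nu_2u/2$. This function is
convex, has its minimum $0$ at $u=0$, and equals $\{1+o(1)\}mu^2/4$ as $u\to0$
and $n\to\infty$.

If $x<\infty$, then $u_j=O\{(L/n)^{1/2}\}$, and so $\ell=xL+o_p(L)$. If
$x=\infty$, fix $K>0$. With probability tending to one,
$\max_j|\hat u_j|\ge K(L/m)^{1/2}$, and convexity gives
$\ell\ge\{1+o(1)\}K^2L/4$. Since $K$ is arbitrary, the claim follows.
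\end{proof}

The next lemma is the main step. It holds for arbitrary unit vectors, and the
only randomness is in $V$. Write ${\rm Gram}(v_A)$ for the matrix
$(\langle v_i,v_j\rangle)_{i,j\in A}$.

\begin{lemma}\label{lem:structure}
Fix unit vectors $v_1,\ldots,v_p$ and a set $A$ of $k$ indices, and put
$\eta=6(k/T)^{1/2}$. With probability at least $1-2k/L$, $A\cap V=\emptyset$ and
there is a $t\le T$ such that
\begin{itemize}
\item[(a)] ${\rm Gram}(r_A^t)\preceq{\rm Gram}(v_A)+k\eta I_k$;
\item[(b)] $|\langle r_i^t,r_j^t\rangle|\le\eta$ for all distinct $i,j\in A$ that
are not adjacent in $G_t$.
\end{itemize}
\end{lemma}

\begin{proof}
Consider \eqref{lasso} with a penalty $\lambda$ and a predictor set $S\not\ni i$.
Denote its minimum, minimizer and residual by $f_i(S,\lambda)$, $\beta=\beta(S)$
and $r$. Comparison with $\beta=0$ gives
\[
0\le f_i\le1/2,\qquad\|r\|_2\le1,\qquad\|\beta\|_1\le1/(2\lambda).
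\]
The optimality conditions are
\begin{equation}\label{kkt}
|\langle r,v_l\rangle|\le\lambda,\qquad
\beta_l\langle r,v_l\rangle=\lambda|\beta_l|\qquad(l\in S).
\end{equation}
Expanding the square and using \eqref{kkt}, any $\beta'$ supported on $S$, with
residual $r'$, satisfies
\begin{equation}\label{convex}
\tfrac12\|r'\|_2^2+\lambda\|\beta'\|_1\ge f_i(S,\lambda)+\tfrac12\|r'-r\|_2^2 .
\end{equation}

\emph{Step 1: each residual is correlated with few variables.} Take
$S=V\setminus\{i\}$. Call $j\notin V\cup\{i\}$ a \emph{violator} for
$(i,\lambda)$ if $|\langle r,v_j\rangle|>2\lambda$. Adding a violator with
coefficient $\pm\lambda$ lowers the objective by more than
$2\lambda^2-\lambda^2/2-\lambda^2=\lambda^2/2$. By \eqref{kkt} for $S\cup\{j\}$,
setting the $j$th coordinate of $\beta(S\cup\{j\})$ to zero raises the objective
by exactly $\beta_j(S\cup\{j\})^2/2$. Thus a violator satisfies
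\[
\lambda^2/2<f_i(S,\lambda)-f_i(S\cup\{j\},\lambda)\le\beta_j(S\cup\{j\})^2/2 .
\]
The set $S\cup\{j\}$ is independent of the event $\{j\in V\}$, so
\[
\bbP(j\text{ is a violator})\le\bbP\{|\beta_j(S\cup\{j\})|>\lambda\}
=q^{-1}\bbP\{j\in V,\ |\beta_j(S)|>\lambda\}.
\]
At most $1/(2\lambda^2)$ coordinates of $\beta(S)$ exceed $\lambda$ in absolute
value. Summing over $j$, the expected number of violators is at most
$1/(2q\lambda^2)$.

By Markov's inequality, the probability that some $(i,\lambda_t)$ with $i\in A$
and $t\le T$ has more than $M$ violators is at most
$kT^{2T+1}/(2qM)\le k/L$. Also, $\bbP(A\cap V\ne\emptyset)\le k/L$. From now on
we exclude these two events. Then, for $i\in A$ and $t\le T$, every violator is
on the list of $i$.

\emph{Step 2: at some level, residuals are almost orthogonal to fitted values.}
Apply \eqref{convex} with $\lambda=\lambda_{t+1}$ and $\beta'=\beta_i^t$ to get
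\[
\|r_i^t-r_i^{t+1}\|_2^2\le2\{f_i(V,\lambda_t)-f_i(V,\lambda_{t+1})\}.
\]
The sum of the right side over $i\in A$ and $t\le T$ is at most $k$. Hence some
$t\le T$ has $\|r_i^t-r_i^{t+1}\|_2\le(k/T)^{1/2}$ for all $i\in A$. Fix this
$t$, and let $w_j=v_j-r_j^t=\sum_{l\in V}\beta^t_{jl}v_l$, so that
$\|w_j\|_2\le2$. For all $i,j\in A$, including $i=j$, \eqref{kkt} at level $t+1$
gives
\[
|\langle r_i^t,w_j\rangle|\le|\langle r_i^{t+1},w_j\rangle|+2(k/T)^{1/2}
\le\frac{\lambda_{t+1}}{2\lambda_t}+2(k/T)^{1/2}\le\frac\eta2 .
\]

\emph{Step 3: conclusion.} By Step 2, the entries of
${\rm Gram}(v_A)-{\rm Gram}(r_A^t)-{\rm Gram}(w_A)$ are at most $\eta$ in
absolute value. This proves (a). If $i$ and $j$ are not adjacent, we may assume
that $j$ is not on the list of $i$. By Step 1 it is not a violator, so
\[
|\langle r_i^t,r_j^t\rangle|\le|\langle r_i^t,v_j\rangle|
+|\langle r_i^t,w_j\rangle|\le2\lambda_t+\eta/2\le\eta .
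\]
This proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
\textbf{Consistency under $H_0$.} Condition on $V$ and the pilot sample. For $U$
disjoint from $V$, the map $x\mapsto(z_i^t(x))_{i\in U}$ is linear, has full row
rank and is the same for both samples. Thus $B_t(U)$ has conditional mean one by
Lemma \ref{lem:null}.

A set of size $u\le k$ with $c$ components can be listed by choosing one vertex
from each component, and then repeatedly choosing a neighbor of a listed vertex.
There are therefore at most $p^c(kM)^{u-c}$ such sets. Bounding the maximum in
\eqref{badj} by the sum gives $\bbE\Badj\le k^{k+2}T/L^2\le k^{k+2}/L$.

\textbf{Consistency under $H_1$.} Both $\Badj$ and $\cJ_a$ are unchanged by
rescaling the variables, so we may assume that $\Sigma_1$ has unit diagonal.
Write $\Psi=\Sigma_{1,A}\succeq c_0I_k$. With probability at least $1-1/L$, $V$
contains no changed variable. We work on this event and on the event of Lemma
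\ref{lem:structure}, with the level $t$ given there.

Let $Q$ be the covariance matrix of $(z_i^t)_{i\in A}$ in the first population,
conditionally on $V$ and the pilot. The rows of $\Delta$ indexed by $V$ vanish,
so the covariance in the second population is exactly $Q+\Delta_A$.

The pilot covariance matrix has entrywise error $O_p\{(L/n)^{1/4}\}$. Hence, with
probability tending to one, all ratios $\hat\sigma_i/\hat\sigma_l$ are at most
$2$, and the coefficient vector of each $z_i^t$ has $\ell_1$-norm at most
$1+T^T$. The pilot second moment of $(z_i^t,z_j^t)$ is
$\hat\sigma_i\hat\sigma_j\langle r_i^t,r_j^t\rangle$. Since
$T^{2T}(L/n)^{1/4}\to0$, it follows that
\[
Q={\rm Gram}(r_A^t)+o_p(1),\qquad\Psi={\rm Gram}(v_A)+o_p(1).
\]
Let $\pi$ be the partition of $A$ into the components of the subgraph of $G_t$
induced on $A$. By Lemma \ref{lem:structure}, there is a deterministic sequence
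$\eta_n\to0$ for which the following holds with probability tending to one:
$Q\preceq\Psi+\eta_nI_k$, and the block diagonal part $Q^\pi$ of $Q$ is within
$\eta_n$ of $Q$ in spectral norm. On this event,
\[
Q\preceq Q^\pi+\eta_nI_k\preceq\Psi+3\eta_nI_k\preceq\zeta_n\Psi,
\qquad\zeta_n=1+3\eta_n/c_0 .
\]
Thus $D=(Q^\pi+\eta_nI_k)/\zeta_n$ belongs to $\mathcal D(\Psi,\pi)$, and
$Q\preceq\zeta_nD$. By \eqref{index} and \eqref{mono}, some union $U$ of cells
satisfies
\[
\cI(Q_U,\Delta_U)\ge\zeta_n^{-2}\,\cI(D_U,\Delta_U)
\ge\zeta_n^{-2}(1+\epsilon)\,\omega L,\qquad\omega=(1-a)|U|_\pi+a|U| .
\]
Here $|U|_\pi=c_t(U)$, and $\omega\ge1$ takes finitely many values.

The pair $(t,U)$ depends on the data only through the pilot. We may therefore
apply Lemma \ref{lem:power} conditionally, and by a subsequence argument it holds
uniformly in the scale matrices. Together with Lemma \ref{lem:null}, it gives
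$\log B_t(U)\ge(1+3\epsilon/4)\omega L$ with probability tending to one. Since
$\log M\le aL+o(L)$, the logarithm of the denominator in \eqref{badj} is at most
$\omega L+o(L)$. Hence $\log\Badj\ge\epsilon L/2$ with probability tending to
one.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Both lower bounds come from one latent model. Fix $c\ge1$ and dimensions
$d_0,\ldots,d_c$, and let $N\asymp p$. An observation consists of vectors
$\xi\in\bbR^{d_0}$ and $e_{b,r}\in\bbR^{d_b}$, for $1\le b\le c$ and
$1\le r\le N$. Under $P_0$, all coordinates of all $n$ observations are
independent standard normal.

Let $H$ be a symmetric matrix with blocks indexed by $0,\ldots,c$, whose $(0,0)$
block is zero. For ${\bf r}\in\{1,\ldots,N\}^c$, the law $P_{\bf r}$ differs from
$P_0$ only in that $(\xi,e_{1,r_1},\ldots,e_{c,r_c})$ has covariance
$I-\kappa_2H$ in the first sample and $I+\kappa_1H$ in the second. For
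$S\subset\{1,\ldots,c\}$, let $H[S]$ be the principal submatrix on the blocks
$\{0\}\cup S$.

\begin{lemma}\label{lem:mixture}
Suppose that $\frac m4\|H[S]\|_F^2\le(1-\epsilon)|S|L$ for all $S$, with
$\epsilon>0$ fixed. Then the total variation distance between
$N^{-c}\sum_{\bf r}P_{\bf r}$ and $P_0$ tends to zero.
\end{lemma}

\begin{proof}
We have $\|H\|_F\to0$, so $P_{\bf r}$ is well defined for large $n$. Let
$\mathcal F_{{\bf r},S}$ be generated by all observations of $\xi$ and of
$e_{b,r_b}$, $b\in S$. Let $\Lambda_{\bf r}=dP_{\bf r}/dP_0$ and
$\Lambda_{{\bf r},S}=\bbE_0(\Lambda_{\bf r}\mid\mathcal F_{{\bf r},S})$. The law
of $\xi$ is unchanged, so $\Lambda_{{\bf r},\emptyset}=1$.

Under $N(0,I+K)$, the log likelihood ratio of one observation relative to
$N(0,I)$ has mean $\{\tr K-\log\det(I+K)\}/2$ and variance $\|K\|_F^2/2$. Since
$n_1\kappa_2^2+n_2\kappa_1^2=m$, under $P_{\bf r}$ the variable
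$\log\Lambda_{{\bf r},S}$ has mean $\{1+o(1)\}\frac m4\|H[S]\|_F^2$ and variance
$O(L)$. Define
\[
\tilde\Lambda_{\bf r}=\Lambda_{\bf r}\,
1\{\Lambda_{{\bf r},S}\le p^{(1-\epsilon/2)|S|}\text{ for all }S\},\qquad
\tilde\Lambda=N^{-c}\sum_{\bf r}\tilde\Lambda_{\bf r}.
\]
Chebyshev's inequality under $P_{\bf r}$ gives $\bbE_0\tilde\Lambda\to1$.

Suppose that ${\bf r}$ and ${\bf r}'$ agree exactly on $S$. Under $P_0$,
$\tilde\Lambda_{\bf r}$ and $\tilde\Lambda_{{\bf r}'}$ are conditionally
independent given $\mathcal F_{{\bf r},S}$. Each has conditional mean at most
$\Lambda_{{\bf r},S}1\{\Lambda_{{\bf r},S}\le p^{(1-\epsilon/2)|S|}\}$. Hence
$\bbE_0\tilde\Lambda_{\bf r}\tilde\Lambda_{{\bf r}'}\le p^{(1-\epsilon/2)|S|}$.
The fraction of such pairs $({\bf r},{\bf r}')$ is at most $N^{-|S|}$, so
\[
\bbE_0\tilde\Lambda^2\le(1+p^{1-\epsilon/2}/N)^c\longrightarrow1 .
\]
Therefore $\bbE_0|\tilde\Lambda-1|\to0$. The untruncated average of the
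$\Lambda_{\bf r}$ dominates $\tilde\Lambda$ and has mean one, so it also
converges to one in mean.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Choose $\pi=\{A_1,\ldots,A_c\}$ and $D\in\mathcal D(\Psi,\pi)$ such that
$\cI(D_U,\Theta_U)\le(1-\epsilon/2)|U|_\pi L$ for all unions $U$. There are
finitely many partitions, so we may assume that $\pi$ does not depend on $n$. Put
\[
\theta=\|D^{-1/2}\Theta D^{-1/2}\|_F\le(4kL/m)^{1/2}\to0,\qquad D'=(1-\theta)D .
\]
The matrix $F=\Psi+\kappa_2\Theta-D'=(\Psi-D)+(\theta D+\kappa_2\Theta)$ is
positive semidefinite.

In the latent model, take $d_0=k$, $d_b=|A_b|$ and $N=\lfloor p/k\rfloor$. Let
$H$ vanish in the rows and columns of block $0$, and equal
$D'^{-1/2}\Theta D'^{-1/2}$ elsewhere. Because $D'$ is block diagonal,
\[
\frac m4\|H[S]\|_F^2=(1-\theta)^{-2}\,\cI(D_U,\Theta_U),\qquad
U=\bigcup_{b\in S}A_b,
\]
for nonempty $S$. Thus Lemma \ref{lem:mixture} applies with $\epsilon/4$ for
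large $n$.

Let the observed variables be
\[
x_{b,r}=(F^{1/2}\xi)_{A_b}+(D'_{A_b})^{1/2}e_{b,r},\qquad
1\le b\le c,\quad1\le r\le N,
\]
together with $p-kN$ independent standard normal variables. Under $P_0$, both
samples have the same positive definite covariance $\Sigma_0$. Its block on
$(x_{1,r_1},\ldots,x_{c,r_c})$ is $F+D'=\Psi+\kappa_2\Theta$. Under $P_{\bf r}$,
only this block is altered. It becomes $\Psi$ in the first sample and
$\Psi+\Theta$ in the second, so each $P_{\bf r}$ yields a member of the class.

Passing from latent to observed variables cannot increase total variation. The
average power of any test over these alternatives therefore exceeds its size at
$\Sigma_0$ by at most $o(1)$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:pair}}

\begin{proof}
Rescale so that $\Psi$ has unit diagonal and off-diagonal entry $\rho$, and write
$\delta=\Theta_{12}$. There are two partitions to consider.

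For the partition into singletons, $D={\rm diag}(d_1,d_2)\preceq\Psi$ means that
$d_1,d_2\le1$ and $(1-d_1)(1-d_2)\ge\rho^2$. By the Cauchy--Schwarz inequality,
\[
(d_1d_2)^{1/2}\le1-\{(1-d_1)(1-d_2)\}^{1/2}\le1-|\rho|,
\]
with equality at $d_1=d_2=1-|\rho|$. Also,
$\cI(D,\Theta)\ge m\delta^2/(2d_1d_2)$. So this partition contributes at least
$m\delta^2/\{4(1-|\rho|)^2\}$ to \eqref{index}, with equality if $\Theta$ has
zero diagonal.

By \eqref{mono}, the partition with one cell contributes
$\cI(\Psi,\Theta)/(1+a)$. If $\Theta$ has zero diagonal, then
\begin{equation}\label{offdiag}
\cI(\Psi,\Theta)=\frac{m\delta^2(1+\rho^2)}{2(1-\rho^2)^2}
=\frac{2m\delta^2}{\CP(\rho)} .
\end{equation}
In that case the singleton partition gives the minimum exactly when
$(1+a)(1+|\rho|)^2\le2(1+\rho^2)$, which is the condition on $a$ in (i). Then
$\cJ_a=\cJ_0=m\delta^2/\{4(1-|\rho|)^2\}$.

For a general diagonal, write $\delta=\tr(K\Theta)$, where $K$ has zero diagonal
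and off-diagonal entries $1/2$. The Cauchy--Schwarz inequality gives
\[
\delta^2\le\tr\{(\Psi K)^2\}\tr\{(\Psi^{-1}\Theta)^2\}
=\frac{2(1+\rho^2)}m\,\cI(\Psi,\Theta),
\]
with equality when $\Theta$ is proportional to $\Psi K\Psi$. Hence
\[
\min_{\Theta:\,\Theta_{12}=\delta}\cJ(\Psi,\Theta)
=\frac{m\delta^2}{\max\{4(1-|\rho|)^2,\,2(1+\rho^2)\}} .
\]
In both parts, Theorem \ref{thm:upper} gives testability above the stated
constant. Theorem \ref{thm:lower}, applied with $m\delta^2=CL$ and a minimizing
$\Theta$, gives undetectability below it.
\end{proof}

\subsection{Proof of Theorem \ref{thm:pbf}}

\begin{proof}
Let $\ell(U)$ be the statistic $\ell$ for the unadjusted variables in $U$,
computed from the full samples. Factoring the $2\times2$ determinants gives
\begin{equation}\label{chain}
\ell_{ij}:=\frac n2\log\hat\tau_{ij}-\sum_g\frac{n_g}2\log\hat\tau_{g,ij}
=\ell(\{i,j\})-\ell(\{j\}).
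\end{equation}
This is the log likelihood ratio statistic for the two regressions, so
$0\le\ell_{ij}\le\ell(\{i,j\})$.

By regularity, with probability tending to one, all the $\hat\tau$'s lie in a
fixed compact subset of $(0,\infty)$. Uniformly for $\tau$ in that set, as
$x\to\infty$,
\[
\log\Gamma(x+a_0)-(x+a_0)\log(b+x\tau)=-x-\tfrac12\log x-x\log\tau+O(1).
\]
On this event, uniformly in $i\ne j$,
\begin{equation}\label{expand}
\log B_{ij}=\ell_{ij}-h_n+O(1).
\end{equation}

(i) The upper bound follows from \eqref{expand}, Lemma \ref{lem:null} and a union
bound over pairs. The lower bound at $I_p$ is Lemma \ref{lem:max} below.

(ii) Let $A=\{i,j\}$. The partition with one cell shows that $\cJ\le\cI$. Passing
to a subsequence, assume that $\cI(\Sigma_{1,A},\Delta_A)/L\to x\ge4+\epsilon$
and $\cI(\sigma_{1,jj},\Delta_{jj})/L\to y$, with infinite limits allowed. If
$y\le2+\epsilon/2$, then Lemma \ref{lem:power} and \eqref{chain} give
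$\ell_{ij}/L\to x-y\ge2+\epsilon/2$ in probability. Otherwise $j$ is changed, and
we take an unchanged variable $l$. Then
\[
\ell_{jl}=\ell(\{j,l\})-\ell(\{l\})\ge\ell(\{j\})-\ell(\{l\}),
\]
and the right side divided by $L$ tends to $y>2+\epsilon/2$ in probability.

(iii) For the pair in the definition of the class, Lemma \ref{lem:power} gives
$\ell(\{j\})=o_p(L)$. With \eqref{offdiag}, it also gives
$\ell(\{i,j\})\ge\{2C/\CP(\rho)-o_p(1)\}L$. Now use \eqref{chain} and
\eqref{expand}.

(iv) Let $\Psi$ be the $2\times2$ correlation matrix with correlation $\rho$. Let
$\Theta$ have zero diagonal and off-diagonal entry $(CL/m)^{1/2}$. Take
$\Sigma_1=\Psi\oplus I_{p-2}$, with $\Sigma_2=(\Psi+\Theta)\oplus I_{p-2}$ under
the alternative and $\Sigma_2=\Sigma_1$ under the null. Couple the two models by
using the same columns $3,\ldots,p$. It suffices to show that, in both models,
the maximum is attained within these columns with probability tending to one.

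By Lemma \ref{lem:max}, the largest $\ell_{ij}$ with $i,j\ge3$ is at least
$\{2-o_p(1)\}L$. The $O(p)$ pairs with exactly one index in $\{1,2\}$ have law
$N_2(0,I_2)$ in both samples. By Lemma \ref{lem:null}, their maximum is at most
$\{1+o_p(1)\}L$. By Lemma \ref{lem:power}, $\ell_{12}$ and $\ell_{21}$ are at
most $\{2C/\CP(\rho)+o_p(1)\}L$. In view of \eqref{expand}, this proves the claim
for $\Bmax$.

For $M_{\rm cov}$ and $M_{\rm cor}$, the maximum over $i,j\ge3$ is at least
$\{4-o_p(1)\}L$, again by Lemma \ref{lem:max}. For a pair with law $N_2(0,I_2)$
and $|u|<n_g$,
\[
\bbE e^{u\hat\sigma_{g,ij}}=(1-u^2/n_g^2)^{-n_g/2},\qquad
\bbE e^{u\hat\rho_{g,ij}}\le e^{u^2/(2n_g)} .
\]
The inequality holds because the even moments of a coordinate of a uniform unit
vector are at most those of $N(0,1/n_g)$. By Chernoff's bound, each difference
between the two samples exceeds $(3L/m)^{1/2}$ in absolute value with probability
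at most $p^{-3/2+o(1)}$. The denominators for these pairs are $\{1+o_p(1)\}/m$,
uniformly. So the terms with exactly one index in $\{1,2\}$ are at most
$\{3+o_p(1)\}L$.

The terms $(1,1)$ and $(2,2)$ of $M_{\rm cov}$ are $O_p(1)$. By root-$n$
consistency, the term $(1,2)$ is at most $\{C/(1+\rho^2)+o_p(1)\}L$ for
$M_{\rm cov}$ and at most $\{C/(1-\rho^2)^2+o_p(1)\}L$ for $M_{\rm cor}$. Under
the stated conditions these constants are less than $4$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:dense}}

\begin{proof}
Put $\delta=(CL/m)^{1/2}$. Changing the signs of the variables $x_{2,r}$ below
handles negative $\rho$, so assume that $\rho\ge0$. Let
$\bar\rho=\rho+\kappa_2\delta$, which lies in $(0,1)$ for large $n$.

Use the latent model with $c=2$, $d_0=d_1=d_2=1$ and $N=\lfloor p/2\rfloor$. We
observe $x_{b,r}=\bar\rho^{1/2}\xi+(1-\bar\rho)^{1/2}e_{b,r}$, and one further
independent standard normal variable if $p$ is odd. Take
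\[
H=\frac{\delta}{(1-\bar\rho)(1+3\bar\rho)}
\begin{pmatrix}0&u&u\\ u&-2\bar\rho&1+\bar\rho\\ u&1+\bar\rho&-2\bar\rho
\end{pmatrix},\qquad u=\{\bar\rho(1-\bar\rho)\}^{1/2}.
\]
Adding $H$ to the latent covariance changes the variance of $x_{b,r_b}$ by a
multiple of $2u^2-2\bar\rho(1-\bar\rho)=0$. It changes the covariance of
$x_{1,r_1}$ and $x_{2,r_2}$ by $\delta$, because
$2u^2+1-\bar\rho^2=(1-\bar\rho)(1+3\bar\rho)$. Under $P_{\bf r}$, this pair
therefore has unit variances, and correlations $\rho$ and $\rho+\delta$ in the
two populations. All the $x_{b,r}$ have variance one and correlations
$\rho+o(1)$, so the null and the alternatives are regular.

Direct calculation gives
\[
\frac m4\|H\|_F^2=\frac{m\delta^2(1+\bar\rho)}{2(1-\bar\rho)^2(1+3\bar\rho)}
=\frac{C}{\underline C(\bar\rho)}\,2L .
\]
By symmetry, $\|H[\{b\}]\|_F^2\le\|H\|_F^2/2$ for $b=1,2$. Since
$\bar\rho\to\rho$ and $C<\underline C(\rho)$, Lemma \ref{lem:mixture} applies and
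gives undetectability.

Finally,
\[
\frac{\underline C(\rho)}{\CP(\rho)}=1-\frac{2\rho^2(1-\rho)}{(1+\rho)^3}.
\]
On $(0,1)$, the derivative of the last fraction has the sign of $1-2\rho$. Its
maximum is therefore $2/27$, attained at $\rho=1/2$.
\end{proof}

\section{Auxiliary results}

\begin{lemma}\label{lem:max}
Assume (C) and $\Sigma_1=\Sigma_2=I_p$. Then
$\max_{i\ne j}\ell_{ij}\ge\{2-o_p(1)\}L$, and both $M_{\rm cov}$ and
$M_{\rm cor}$ are at least $\{4-o_p(1)\}L$.
\end{lemma}

\begin{proof}
Fix $\epsilon\in(0,1)$ and put $u=\{4(1-\epsilon)L/m\}^{1/2}$. For $i<j$, define
\[
E_{ij}=\{\hat\rho_{1,ij}\le-\kappa_2u,\ \hat\rho_{2,ij}\ge\kappa_1u\}.
\]
These events are pairwise independent. Indeed, if two pairs share an index, their
correlations are conditionally independent given that column, and by rotation
invariance their conditional laws do not depend on it.

The density of $\hat\rho_{g,ij}$ is proportional to $(1-x^2)^{(n_g-3)/2}$, with a
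constant of order $n^{1/2}$. Integrating over intervals of length $n^{-1/2}$
gives
\[
\bbP(E_{ij})\ge\exp\big[-\{1+o(1)\}(n_1\kappa_2^2+n_2\kappa_1^2)u^2/2\big]
=p^{-2(1-\epsilon)+o(1)} .
\]
The expected number of events that occur thus diverges. By Chebyshev's
inequality, some $E_{ij}$ occurs with probability tending to one.

All sample variances and all $\hat\tau$'s are $1+o_p(1)$, uniformly. On $E_{ij}$
the two sample correlations have opposite signs. Hence the sample covariances,
the sample correlations and the fitted slopes $\hat a_{1,ij},\hat a_{2,ij}$ each
differ by at least $\{1-o_p(1)\}u$. This shows that $M_{\rm cov}$ and
$M_{\rm cor}$ are at least $\{1-o_p(1)\}mu^2$. Moreover,
\[
n\hat\tau_{ij}-\sum_gn_g\hat\tau_{g,ij}
=\frac{(\hat a_{1,ij}-\hat a_{2,ij})^2}{\sum_g(n_g\hat\sigma_{g,jj})^{-1}}
\ge\{1-o_p(1)\}mu^2 .
\]
By concavity of the logarithm,
\[
\ell_{ij}\ge\frac n2\log\frac{n\hat\tau_{ij}}{\sum_gn_g\hat\tau_{g,ij}}
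\ge\{1-o_p(1)\}\frac{mu^2}2 .
\]
Since $mu^2=4(1-\epsilon)L$ and $\epsilon$ is arbitrary, the lemma follows.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Barak, B., Raghavendra, P. and Steurer, D. (2011). Rounding semidefinite
programming hierarchies via global correlation. \emph{Proc. FOCS}, 472--481.
\item Bollob\'as, B. (1981). Threshold functions for small subgraphs.
\emph{Math. Proc. Cambridge Philos. Soc.} 90, 197--206.
\item Butucea, C. and Ingster, Y. I. (2013). Detection of a sparse submatrix of a
high-dimensional noisy matrix. \emph{Bernoulli} 19, 2652--2688.
\item Cai, T. T., Liu, W. and Xia, Y. (2013). Two-sample covariance matrix
testing and support recovery in high-dimensional and sparse settings.
\emph{J. Amer. Statist. Assoc.} 108, 265--277.
\item Cai, T. T., Liu, W. and Xia, Y. (2014). Two-sample test of high dimensional
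means under dependence. \emph{J. R. Stat. Soc. B} 76, 349--372.
\item Cai, T. T. and Zhang, A. (2016). Inference for high-dimensional
differential correlation matrices. \emph{J. Multivariate Anal.} 143, 107--126.
\item Chang, J., Zhou, W., Zhou, W.-X. and Wang, L. (2017). Comparing large
covariance matrices under weak conditions on the dependence structure and its
application to gene clustering. \emph{Biometrics} 73, 31--41.
\item Chen, S. X., Guo, B. and Qiu, Y. (2019). Multi-level thresholding test for
high dimensional covariance matrices. arXiv:1910.13074.
\item Chen, S. X., Qiu, Y. and Zhang, S. (2023). Sharp optimality for
high-dimensional covariance testing under sparse signals. \emph{Ann. Statist.}
51, 1921--1945.
\item Gagnon-Bartsch, J. A. and Speed, T. P. (2012). Using control genes to
correct for unwanted variation in microarray data. \emph{Biostatistics} 13,
539--552.
\item G\"artner, B. and Welzl, E. (2001). A simple sampling lemma: analysis and
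applications in geometric optimization. \emph{Discrete Comput. Geom.} 25,
569--590.
\item Hall, P. and Jin, J. (2010). Innovated higher criticism for detecting
sparse signals in correlated noise. \emph{Ann. Statist.} 38, 1686--1732.
\item Kotekal, S. and Gao, C. (2021). Minimax rates for sparse signal detection
under correlation. arXiv:2110.12966.
\item Lee, K., Lin, L. and Dunson, D. (2021). Maximum pairwise Bayes factors for
covariance structure testing. \emph{Electron. J. Stat.} 15, 4384--4419.
\item Lee, K., You, K. and Lin, L. (2021). Bayesian optimal two-sample tests in
high-dimension. arXiv:2112.02580.
\item Meinshausen, N. and B\"uhlmann, P. (2006). High-dimensional graphs and
variable selection with the lasso. \emph{Ann. Statist.} 34, 1436--1462.
\item Muirhead, R. J. (1982). \emph{Aspects of Multivariate Statistical Theory}.
Wiley.
\item O'Hagan, A. (1995). Fractional Bayes factors for model comparison.
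\emph{J. R. Stat. Soc. B} 57, 99--138.
\item Shu, H. and Zhu, T. (2026). High-dimensional two-sample covariance testing
with null-preserving transformations. arXiv:2610.11249.
\end{list}

\end{document}
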